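# A Short Proof of Linear Convergence for Asynchronous Coordinate Descent with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast parallel implementations of coordinate descent share a vector of auxiliary variables, which threads read while others are still writing to it. The main theorem of Yu, Hsieh and Dhillon (2019) states that this method, AUX-PCD, converges linearly when writes are atomic and delays are bounded. We give a short, self-contained proof based on one observation: in root mean square, the error caused by stale reads is at most half of the exact coordinate step. The expected objective gap therefore contracts at every update, with explicit constants and under a weaker delay condition.

We also find that the printed statement needs repair. Read literally, it is true because its hypotheses are incompatible. When they are relaxed so that they can be met, the residual norm in its conclusion must be squared, as a counterexample shows. Our theorem implies the repaired statement and, unlike the printed one, applies to Lasso problems.

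## 1 Introduction

Stochastic coordinate descent (CD) is a standard solver for Lasso, logistic regression and linear SVM. Its updates are cheap because it stores the product $r=Qz$ of the data matrix and the current iterate. Multi-core implementations such as Shotgun [2] and PASSCoDe [6] keep $r$ in shared memory and modify it entry by entry with atomic operations. A thread may then read a vector that contains only parts of the recent updates, and that is not of the form $Qz$ for any $z$.

Yu, Hsieh and Dhillon [13] call this method AUX-PCD. Their Theorem 1 asserts that a combination of the objective gap and a residual contracts in expectation at every update. In this paper we derive such a contraction from three short lemmas. Our contributions are as follows:

- We prove that the expected gap itself contracts at every update (Theorem 1). The whole proof is Appendix A. It uses no external result and treats smooth and non-smooth problems together.
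- We replace the two delay conditions of [13], which are quadratic in the delay, by linear ones. We need neither Lipschitz continuity of the separable part nor joint convexity of the objective.
- We settle the printed statement of [13] under both its literal and its relaxed readings (Theorem 2 and Proposition 1).

## 2 Related Work

**Analysis by ratios of successive steps.** Liu and Wright [8] analyze asynchronous proximal CD by first showing that the expected squared step shrinks by at most a factor $\rho$ per iteration. The parameter $\rho$ is then balanced against geometric sums over the delay window. Hsieh, Yu and Dhillon [6] adapt this technique to auxiliary variables, and [13] extends their result to the family considered here. The proof of [13] is in a supplement that was not available to us, so our comparison rests on its main text and on [6]. Our Lemma 3 takes the place of the ratio lemma. It is also an induction, but it has no parameter to tune and no geometric sums.

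**Analysis by amortization.** Another approach pays for the error of an update with the progress of earlier ones, through Lyapunov functions [11, 12] or sequence lemmas [5]. The closest in spirit is the analysis of Cheung, Cole and Tao [4], who allow delays of order $\sqrt n$ for convex composite problems. We borrow two of their ideas. One is to view a stale update as an exact update plus an error. The other is to bound that error in a way that does not depend on the coordinate selected. Our constant $\Gamma$ is an analogue of their ratio $L_{\overline{\rm res}}/L_{\max}$. Carson and Ma [3] use root mean square estimates to obtain contraction over blocks of iterations for linear systems. These works do not treat partially written auxiliary vectors, and amortization does not by itself show that the gap contracts at each update.

**Serial ingredients.** Lemma 1 is a cost-to-go estimate in the tradition of Luo and Tseng [9]; see [7, 10] for randomized CD. Lemma 2 is the classical stability argument for a minimizer under a Lipschitz perturbation [1, Section 4.4]. We prove both in full.

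## 3 Coordinate Descent with Shared Auxiliary Variables

### 3.1 The Objective

Let $Q\in\mathbb R^{m\times n}$ have columns $q_i$, and consider
$$F(z)=\sum_{i=1}^n f_i(z_i)+D(Qz),\qquad D(r)=\sum_{k=1}^m d_k(r_k).$$
Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The single variable update $T_i(r,z_i)$ is a minimizer of
$$u\mapsto f_i(u)+D\big(r+(u-z_i)q_i\big),\tag{1}$$
with any ties broken by a fixed rule. The exact update is $T_i(z)=T_i(Qz,z_i)$, and $T(z)$ is the vector with these entries.

### 3.2 The Algorithm

We use the model of [13]. Fix $z^0$ with $F(z^0)<\infty$. Update $j$ selects a coordinate $i(j)$, reads a vector $\hat r^j$, and sets
$$\Delta z_j=T_{i(j)}\big(\hat r^j,z^j_{i(j)}\big)-z^j_{i(j)},\qquad z^{j+1}=z^j+\Delta z_j\,e_{i(j)}.$$
For each $k$ it also issues a write $(j,k)$, which adds $Q_{k,i(j)}\Delta z_j$ to entry $k$ of the shared vector. If $\mathcal U^j$ is the set of writes seen by update $j$, then
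$$\hat r^j=Qz^0+\sum_{(t,k)\in\mathcal U^j}Q_{k,i(t)}\,\Delta z_t\,e_k .$$
The true auxiliary vector is $r^j=Qz^j$.

As usual [6, 8], random selection means that $i(j)$ is uniform on $\{1,\dots,n\}$ given the history of updates $0,\dots,j-1$. The set $\mathcal U^j$ may depend on that history and on $i(j)$.

## 4 Theoretical Analysis

Let $S\neq\emptyset$ be the set of minimizers of $F$, let $F^*$ be the minimum, and let $P_S(z)$ be a point of $S$ nearest to $z$.

**Definition 1.** $F$ has a *global error bound* with constant $\kappa$ if $\|z-P_S(z)\|\le\kappa\|T(z)-z\|$ whenever $F(z)<\infty$.

The following standing assumptions of [13] are in force throughout:

- Each $d_k$ has an $L$-Lipschitz derivative.
- For $r=Qz$, the function (1) is $\sigma$-strongly convex, where $\sigma>0$.
- $F$ has a global error bound, as in [13, Definition 1]. We apply it only at the iterates.
- Delays are at most $\tau$: the set $\mathcal U^j$ contains every write with $t<j-\tau$ and none with $t\ge j$.

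We denote the expected gap and the vector of exact steps by
$$\phi_j=\mathbb E\,F(z^j)-F^*,\qquad s^j=T(z^j)-z^j .$$
Absolute values and inequalities for vectors and matrices are taken entrywise. Set
$$\Gamma=\frac{2L}{\sigma}\max_i\big\|\,|Q|^\top|q_i|\,\big\|,\qquad K=1+\frac{2L\|Q\|_2^2\,\kappa^2}{\sigma}.$$

### 4.1 Linear Convergence with Atomic Operations

**Theorem 1.** *Suppose that*
$$9\tau\Gamma\le\sqrt n\qquad\text{and}\qquad\tau<n.\tag{2}$$
*Then for every $j\ge0$,*
$$\phi_{j+1}+c_2\,\mathbb E\|s^j\|^2\le\eta\,\phi_j,\qquad\text{where}\quad c_2=\frac{\sigma}{8n},\quad\eta=1-\frac1{2nK}.\tag{3}$$

The proof is in Appendix A. It has three steps:

- An exact update removes a fixed fraction of the gap on average (Lemma 1).
- A single vector $w^j$ bounds the effect of all recent writes on every coordinate update (Lemma 2).
- In root mean square, $w^j$ is at most half of $s^j$ (Lemma 3).

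The saving comes from using Lemma 2 twice. It controls the stale read $\hat r^j$, and it also compares recent exact steps with the current one. Since $w^j$ is built from recent steps, its size is at most a third of the combined sizes of $s^j$ and $w^j$, which is the third step.

As an example, take Lasso, with $D(r)=\frac12\|r-y\|^2$ and with $Q$ having unit columns and full column rank. Then $L=\sigma=1$. The error bound holds because $F$ is strongly convex and $(Q^\top Q-I)(T(z)-z)\in\partial F(T(z))$. If the support of each column meets those of at most $\omega$ columns, itself included, then $\Gamma\le2\sqrt\omega$. Theorem 1 thus allows every delay $\tau\le\frac1{18}\sqrt{n/\omega}$.

### 4.2 The Theorem of Yu, Hsieh and Dhillon

Theorem 1 of [13] makes three further assumptions. The first is $\|Q\|_F=1$. The second is that every $f_i$ is Lipschitz continuous. The third is
$$\frac{3e(\tau+1)^2\bar M}{\sqrt n}\le1,\qquad\frac{2Lc_0}{\sigma(1-2c_0)}\le1,\tag{4}$$
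where
$$R=\max_i\|q_i\|,\qquad \bar M=\frac{L(R^2+2R)}{\sigma},\qquad c_0=\frac{\tau^2L^2R^2e^2}{\sigma^2n}.$$
Its conclusion is that there are $c>0$ and $\theta<1$ such that
$$\phi_{j+1}+c\,\mathbb E\|s^j\|^p\le\theta\big(\phi_j+c\,\mathbb E\|s^{j-1}\|^p\big),\tag{5}$$
and it is printed with $p=1$.

**Theorem 2.** *Assume $\|Q\|_F=1$ and the first inequality of (4).*

*(a) If $\tau<n$, then (3) holds, and hence so does (5) with $p=2$. The condition $\tau<n$ is automatic if at least one $f_i$ is Lipschitz on $\mathbb R$.*

*(b) If $\tau<n$ and $\epsilon>0$, then (5) holds with $p=1$, $\theta=\frac{1+\eta}2$ and $c=\frac{1-\eta}2\sqrt{c_2\epsilon}$ at every $j\ge1$ with $\phi_j\ge\epsilon$.*

*(c) For every $\tau\ge1$, including $\tau\ge n$, put $\lambda=\max\{\eta,9^{-1/\tau}\}$. Then $\phi_j\le\lambda^j\phi_0$ and $\mathbb E\|s^j\|^2\le\frac{2n}\sigma\lambda^j\phi_0$. In particular, the left side of (5) decays geometrically for both $p=1$ and $p=2$.*

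*(d) The $f_i$ cannot all be Lipschitz on $\mathbb R$. Hence Theorem 1 of [13], exactly as printed, is vacuously true.*

There are two natural ways to make the hypotheses satisfiable. One can ask that each $f_i$ be Lipschitz only on its domain, or one can assume instead that $F$ is smooth, an alternative listed in [13]. Parts (a)–(c) cover both readings, since they need neither assumption. The restrictions in (a) and (b) cannot be dropped.

**Proposition 1.** *Under either relaxed reading, with $\|Q\|_F=1$ and both conditions (4):*

*(a) There are a problem and a starting point with $\tau=1<n$ for which no $c>0$ and $\theta<1$ make (5) with $p=1$ hold for all $j$ and all admissible reads.*

*(b) There is a run with $\tau\ge n$ for which (5) fails for all $c,\theta,p>0$.*

Theorem 2 and Proposition 1 are proved in Appendix B.

## 5 Conclusions

Linear convergence of AUX-PCD with atomic operations follows from a serial progress bound, a perturbation bound for one variable, and a short induction. The argument gives a contraction at every update with explicit constants, and it covers Lasso problems that the original hypotheses exclude. We have not considered the separate results of [13] on wild updates.

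## Appendix A: Proof of Theorem 1

Each $z^j$ takes finitely many values, all with $F(z^j)<\infty$, so every expectation below is finite. Let
$$H_i(z)=F(z)-\min_\delta F(z+\delta e_i)$$
be the gain of an exact update of coordinate $i$. Strong convexity of (1) gives
$$H_i(z)\ge\tfrac\sigma2\big(T_i(z)-z_i\big)^2.\tag{6}$$

**Lemma 1.** *If $F(z)<\infty$, then $F(z)-F^*\le K\sum_iH_i(z)$.*

*Proof.* Let $\delta=P_S(z)-z$ and $\rho(x)=D(Qz+x)-D(Qz)-\nabla D(Qz)^\top x$, so that $|\rho(x)|\le\frac L2\|x\|^2$. The $f_i$ and the linear term split over coordinates, so
$$
\begin{aligned}
F(z)-F(z+\delta)&=\sum_i\big[F(z)-F(z+\delta_ie_i)\big]+\sum_i\rho(\delta_iq_i)-\rho(Q\delta)\\
&\le\sum_iH_i(z)+L\|Q\|_2^2\|\delta\|^2 .
\end{aligned}
$$
By the error bound and (6), $\|\delta\|^2\le\frac{2\kappa^2}\sigma\sum_iH_i(z)$. ∎

Let $W_j=\{t\ge0: j-\tau\le t<j\}$ be the delay window, and put
$$v^j=\sum_{t\in W_j}|\Delta z_t|\,|q_{i(t)}|,\qquad w^j=\frac{2L}\sigma|Q|^\top v^j .$$
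Both $s^j$ and $w^j$ are determined by the updates before $j$.

**Lemma 2.** *Let $r=\hat r^j$, or let $r=r^t$ with $t\in W_j$. For each $i$, the point $\hat u=T_i(r,z^j_i)$ satisfies*
$$|\hat u-T_i(z^j)|\le w^j_i,\qquad F\big(z^j+(\hat u-z^j_i)e_i\big)\le F(z^j)-H_i(z^j)+\tfrac\sigma2(w^j_i)^2 .$$

*Proof.* The vector $r$ differs from $r^j$ only by writes issued in $W_j$, so $|r-r^j|\le v^j$. Let $g$ and $\hat g$ be the functions (1) for $(r^j,z^j_i)$ and $(r,z^j_i)$. The term $f_i$ cancels in their difference, so $g=\hat g+\ell$ with
$$|\ell'|\le L|q_i|^\top v^j=\tfrac\sigma2w^j_i.$$
In particular $\hat g$ is coercive, so $\hat u$ exists. Let $u=T_i(z^j)$ be the minimizer of $g$. Since $\hat g(\hat u)\le\hat g(u)$,
$$\tfrac\sigma2(\hat u-u)^2\le g(\hat u)-g(u)\le\ell(\hat u)-\ell(u)\le\tfrac\sigma2w^j_i\,|\hat u-u| .$$
Hence $|\hat u-u|\le w^j_i$ and $g(\hat u)-g(u)\le\frac\sigma2(w^j_i)^2$, which are the two claims. ∎

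Define the root mean square step and error by
$$a_j=\big(\tfrac1n\mathbb E\|s^j\|^2\big)^{1/2},\qquad b_j=\big(\tfrac1n\mathbb E\|w^j\|^2\big)^{1/2}.$$

**Lemma 3.** *Under (2), $b_j\le a_j/2$ for all $j$.*

*Proof.* Lemma 2, applied to the read of update $t$, gives $|\Delta z_t|\le|s^t_{i(t)}|+w^t_{i(t)}$. Since $i(t)$ is uniform given the past, $(\mathbb E|\Delta z_t|^2)^{1/2}\le a_t+b_t$. Also $\|w^j\|\le\Gamma\sum_{t\in W_j}|\Delta z_t|$. The triangle inequality in $L^2$ therefore yields
$$b_j\le\frac\Gamma{\sqrt n}\sum_{t\in W_j}(a_t+b_t).\tag{7}$$

Fix $t\in W_j$, and let $\chi_i$ be the indicator that none of the updates $t,\dots,j-1$ selects $i$. If $\chi_i=1$, then $z^t_i=z^j_i$, so Lemma 2 with $r=r^t$ gives
$$\chi_i|s^t_i|\le|s^j_i|+w^j_i .$$
Given the updates before $t$, we have $\chi_i=1$ with probability $(1-\frac1n)^{j-t}\ge(1-\frac1n)^{n-1}\ge\frac14$. Taking root mean squares gives $a_t\le2(a_j+b_j)$.

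Now use induction, starting from $b_0=0$. If $b_t\le a_t/2$ for all $t<j$, then (7) and (2) give
$$b_j\le\frac{3\tau\Gamma}{\sqrt n}(a_j+b_j)\le\frac{a_j+b_j}3 ,$$
that is, $b_j\le a_j/2$. ∎

*Proof of Theorem 1.* Put $h_j=\frac1n\mathbb E\sum_iH_i(z^j)$. Take expectations in the second bound of Lemma 2, with $r=\hat r^j$ and $i=i(j)$. Together with (6) and Lemma 1, this gives
$$\phi_{j+1}\le\phi_j-h_j+\tfrac\sigma2b_j^2,\qquad h_j\ge\tfrac\sigma2a_j^2,\qquad h_j\ge\frac{\phi_j}{nK}.\tag{8}$$
By Lemma 3, $\frac\sigma2b_j^2\le\frac\sigma8a_j^2\le\frac14h_j$. Likewise $c_2\mathbb E\|s^j\|^2=\frac\sigma8a_j^2\le\frac14h_j$. Therefore
$$\phi_{j+1}+c_2\mathbb E\|s^j\|^2\le\phi_j-\tfrac12h_j\le\eta\,\phi_j .\qquad∎$$

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Theorem 2

We have $\Gamma\le2L\|Q\|_FR/\sigma\le\bar M$ and $9\tau\le3e(\tau+1)^2$. Hence (4) implies $9\tau\Gamma\le\sqrt n$.

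**(a)** If $\tau<n$, Theorem 1 applies. Suppose that some $f_i$ is Lipschitz on $\mathbb R$. As $|u|\to\infty$, the function (1) with $r=Qz$ is at most $\frac L2\|q_i\|^2u^2+O(|u|)$ and at least $\frac\sigma2u^2-O(|u|)$. Thus
$$\sigma\le L\|q_i\|^2.\tag{9}$$
It follows that $\bar M\ge1$. Then (4) gives $(\tau+1)^2\le\sqrt n$, so $\tau<n$.

**(b)** If $\phi_j\ge\epsilon$, then (3) gives $\mathbb E\|s^j\|\le\sqrt{\phi_j/c_2}\le\phi_j/\sqrt{c_2\epsilon}$. Hence
$$\phi_{j+1}+c\,\mathbb E\|s^j\|\le\eta\phi_j+\tfrac{1-\eta}2\phi_j=\theta\phi_j.$$

**(c)** Inequalities (7) and (8) do not use (2), and we amortize them in the standard way [4, 5]. Fix $N$, and set
$$A^2=\sum_{j<N}\lambda^{-j}a_j^2,\qquad B^2=\sum_{j<N}\lambda^{-j}b_j^2.$$
Delaying a sequence by at most $\tau$ places multiplies this weighted norm by at most $\lambda^{-\tau/2}\le3$. So (7) gives $B\le\frac13(A+B)$, that is, $B\le A/2$. By (8),
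$$\phi_{j+1}\le\lambda\phi_j+\tfrac\sigma4\big(2b_j^2-a_j^2\big).$$
Multiplying by $\lambda^{-j-1}$ and summing over $j<N$ gives $\lambda^{-N}\phi_N\le\phi_0$. The bound on $s^j$ follows from (6) and $H_i(z)\le F(z)-F^*$.

**(d)** If every $f_i$ is Lipschitz on $\mathbb R$, summing (9) gives $n\sigma\le L\|Q\|_F^2=L$. Also $R\ge n^{-1/2}$. Thus $\bar M\ge2LR/\sigma\ge2\sqrt n$, which contradicts (4) even for $\tau=0$. ∎

### B.2 Proof of Proposition 1

In both examples the quadratic $f_i$ may be taken on $\mathbb R$, which makes $F$ smooth. They may also be restricted to $[-1,1]$, which makes every $f_i$ Lipschitz on its domain. The runs are the same in the two cases.

**(a)** Let $m=2$, $D(r)=\|r\|^2$ and $\alpha=1-1/n$. Choose $\|q_1\|^2=\|q_2\|^2=\frac12$ and $q_1^\top q_2=-\frac\alpha2$, and put $f_1=f_2=0$. For $i\ge3$ put $q_i=0$ and $f_i(u)=u^2/2$. Then
$$F(z)=\tfrac12\|z\|^2-\alpha z_1z_2=:\tfrac12z^\top Cz,\qquad T(z)-z=-Cz .$$
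Here $\|Q\|_F=1$, $L=2$, $\sigma=1$ and $\kappa=n$. Fix $n$ large enough that (4) holds with $\tau=1$. Start at $z^0=-C^{-1}e_1$, so that $s^0=e_1$.

As long as reads are exact, $s^t=xe_k$ for some $x>0$ and $k\in\{1,2\}$, and $F(z^t)=x^2\phi_0$. Selecting $k$ turns this vector into $\alpha xe_{3-k}$, and any other selection changes nothing. With $\mu_t=\mathbb E\|s^t\|$, we get
$$\mu_t=\Big(1-\frac{1-\alpha}n\Big)^t,\qquad\phi_t=\Big(1-\frac{1-\alpha^2}n\Big)^t\phi_0 .\tag{10}$$

Now let update $J$ miss the writes of update $J-1$, and let all other reads be exact. Given $s^{J-1}=xe_k$, update $J$ moves in only two cases:

- With probability $n^{-2}$, both updates select $k$. The step is applied twice, so $\|s^J\|=\alpha x$ and $s^{J+1}=-xe_k+2\alpha xe_{3-k}$.
- With probability $\alpha/n$, only update $J$ selects $k$. The norm then falls by $x/n$.

Consequently
$$\mu_{J+1}-\mu_J=\gamma\mu_{J-1},\qquad\gamma=n^{-2}\big(\sqrt{1+4\alpha^2}-2\alpha\big)>0 .$$
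Inequality (5) with $p=1$ and $j=J+1$ would give $c\gamma\mu_{J-1}\le\phi_{J+1}$, and $\phi_{J+1}\le\phi_{J-1}$ by Theorem 1. This is impossible for large $J$, because $\phi_{J-1}/\mu_{J-1}\to0$ by (10).

**(b)** Take $n=m=1$, $Q=1$, $D(r)=r^2/2$, $f_1(u)=(\sigma-1)u^2/2$ and $\tau=2$. Then $T\equiv0$ and $\kappa=1$, and (4) holds for large $\sigma$. From $z^0=1$, two exact reads give $z^1=z^2=0$. The admissible read $\hat r^2=r^0=1$ then gives $z^3=-1/\sigma$. At $j=2$ the left side of (5) is positive and the right side is zero. ∎
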